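# A multilayer knockoff filter with nominal FDR control and asymptotically optimal power in stationary ergodic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilayer knockoff filter (MKF) of Katsevich and Sabatti bounds the false discovery rate (FDR) at several resolutions at once. It assumes only that the statistics of each layer have the sign-flip property, and its bound is 1.93 times the target level. Under the same assumption, we construct a randomized filter that controls the FDR at the target level in every layer. This holds in finite samples, for arbitrary partitions and arbitrary dependence between layers. For $N$ variables and a fixed number of layers, the filter is computed by a linear program with $N^{1+o(1)}$ variables and constraints.

Suppose further that the groups are finite and, with their statistics, form a stationary ergodic process. Then, up to $o(N)$, no valid filter of the same statistics makes more discoveries in expectation, and neither does MKF run without its correction. The same holds for the worst-case number of true discoveries, if that is the chosen objective. In an example, our power tends to one while that of MKF and of its e-value version is arbitrarily small.

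## 1. Introduction

### 1.1. A motivating example

A genetic association study reports a list of variants and, with it, the list of genes containing them. Both lists should have a small FDR. Knockoffs (Barber and Candès, 2015; Candès et al., 2018) provide one statistic per variant and one per gene. Within each resolution, the null statistics have random signs. Little is known about how the resolutions depend on each other, since they are computed from the same response. We ask how much can be discovered from this information alone.

### 1.2. Statistical challenges

**The constant.** The MKF of Katsevich and Sabatti (2019) chooses one threshold per layer, following the p-filter of Barber and Ramdas (2017). Their main theorem bounds its FDR by 1.93 times the target. Gablenz and Sabatti (2025) reach the target itself with the e-MKF, which uses the knockoff e-values of Ren and Barber (2024). Yu et al. (2024) extend this approach to other base procedures. The e-MKF fixes each threshold before consulting the other layers. It selects a subset of what the uncorrected MKF selects, and selects nothing if the layers overlap too little.

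**The shape of the selection.** Both MKF and e-MKF estimate the false discoveries of a layer by counting all its large negative statistics, whichever groups are finally reported. Katsevich and Sabatti point out that this can be wasteful and leave the remedy open. Both methods also let one weak layer veto conclusive evidence from another.

### 1.3. Our contribution

We address both issues under the hypothesis of the original theorem.

Theorem 1 gives finite-sample control at the target levels for a large family of selections. Its multiplier is $\min(1.93,\,1+1/a)$, where $a\ge0$ is an additive offset. The case $a=0$ contains the original FDR bound.

Theorem 2 is the main result. In every stationary ergodic model with finite groups, one member of this family has optimal power, up to $o(N)$, among **all** filters valid under the sign-flip property. This member does not need to know the model. The groups may have unbounded random sizes and need not be nested, and the statistics may be dependent along the genome.

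Section 2 sets up the problem, Section 3 presents the procedures and theorems, and Section 4 gives the example. Technical lemmas are proved in the appendices.

## 2. Problem setup and background

### 2.1. Controlled multilayer variable selection

Layer $m\in[M]$ is a partition $\{\mathcal A_g^m\}_{g\in[G_m]}$ of $[N]$, with statistics $\boldsymbol W^m=(W_g^m)_g$ and target $q_m\in(0,1)$. For a selection $S\subset[N]$ and a candidate null set $H\subset[N]$, put

$$S_m=\{g:\mathcal A_g^m\cap S\ne\varnothing\},\qquad H^m=\{g:\mathcal A_g^m\subset H\},$$

$$V_m(S,H)=|S_m\cap H^m|,\qquad \mathrm{FDP}_m(S,H)=V_m(S,H)/|S_m|,$$

with $0/0=0$. The true null set is $H_0$. We write $V_m=V_m(S,H_0)$ and $\mathrm{FDR}_m=\mathbb E\,\mathrm{FDP}_m(S,H_0)$.

Let $\boldsymbol W^m[H]$ be $\boldsymbol W^m$ with its entries outside $H^m$ replaced by their absolute values. The *sign-flip property* says that the law of $\boldsymbol W^m[H_0]$ is unchanged when any fixed set of entries in $H_0^m$ is negated. Equivalently, the nonzero null statistics have independent fair signs given $|\boldsymbol W^m|$. This is the hypothesis of Katsevich and Sabatti.

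Many authors also condition on the non-null signs, which amounts to defining $\boldsymbol W^m[H]=\boldsymbol W^m$. Either convention may be fixed, and all our statements and proofs apply to both.

A *filter* is a possibly randomized map from the partitions and statistics to $S$. It is *valid* if $\mathrm{FDR}_m\le q_m$ for all $m$ whenever every layer has the sign-flip property.

### 2.2. Background

For thresholds $\boldsymbol t\in(0,\infty]^M$, let

$$S(\boldsymbol t)=\{j:W^m_{g(j,m)}\ge t_m\ \forall m\},\qquad N_m^-(t)=|\{g:W_g^m\le-t\}|,$$

where $g(j,m)$ is the layer-$m$ group of $j$. The filter MKF$(c)+$ selects $S(\boldsymbol t)$ for the smallest $\boldsymbol t$ satisfying $c(1+N_m^-(t_m))\le q_m|S_m(\boldsymbol t)|$ for all $m$. It selects nothing if there is no such $\boldsymbol t$. Only the observed nonzero magnitudes matter as thresholds, and the feasible vectors are closed under coordinatewise minima. Katsevich and Sabatti prove that $\mathrm{FDR}_m\le1.93\,q_m/c$.

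The e-MKF applies the e-filter to the e-values $G_m\mathbf 1\{W_g^m\ge t_m\}/(1+N_m^-(t_m))$, where $t_m$ is a single-layer knockoff threshold at a tuning level. Like MKF$(c)+$ with $c\ge1$, it returns either $\varnothing$ or a set satisfying

$$S\subset S(\boldsymbol t),\qquad 1+N_m^-(t_m)\le q_m|S_m|\quad\forall m,\qquad\text{for some }\boldsymbol t.\tag{1}$$

### 2.3. A model for comparing power

This model is used only for power, never for FDR control.

Let $\omega$ consist of $M$ partitions of $\mathbb Z$ into finite groups, with a real statistic attached to each group. Let $\theta^j$ be the shift that moves site $j$ to $0$. Assume that the law $P$ of $\omega$ is stationary and ergodic. The $N$th problem consists of the traces of the groups on $[N]$, each carrying the statistic of its group. Independent, identically distributed loci of a fixed size are a special case, after a uniformly random shift.

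The law $P$ does not determine which variables are null. A *labeling* is a stationary law $\nu$ of $(\omega,H)$, with $H\subset\mathbb Z$ and $\omega\sim P$, that has the following property. For each $m$, the law of

$$(\text{all partitions},\ H,\ \boldsymbol W^m[H])\tag{2}$$

is invariant under the map $\Phi^m$ that negates the statistic of the layer-$m$ group of $0$ if that group lies in $H$. For instance, $H=\varnothing$ gives a labeling.

Under $\nu$, the null set $H_0$ of the $N$th problem consists of those $j\in H$ whose groups all lie in $[N]$. Every null group of that problem is then an uncut group contained in $H$. By stationarity, negating its statistic preserves the law of (2). Hence

$$\text{under }\nu,\text{ the sign-flip property holds given }H_0\text{ and the partitions of }[N].\tag{3}$$

Fix measurable functions $u_m:\mathbb R\to[0,1]$ and constants $\lambda_m\in[0,1]$. Define the *score* of a selection and the *power* of a filter by

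$$U(S,H)=\sum_m\Big(\sum_{g\in S_m}u_m(W_g^m)-\lambda_mV_m(S,H)\Big),\qquad \mathrm{Pow}_N(S)=\inf_\nu\frac{\mathbb E_\nu U(S,H_0)}N.$$

If all $\lambda_m=0$, the score is a weighted number of discoveries and the infimum plays no role. If $u_m\equiv\lambda_m=1$ in one layer and both vanish elsewhere, the score is the number of true discoveries in that layer.

A sequence of filters is *asymptotically valid* for $P$ if

$$\limsup_{N\to\infty}\mathbb E_\nu\frac{V_m}{|S_m|+\delta N}\le q_m\qquad\text{for all }m,\text{ all labelings }\nu\text{ and all }\delta>0.\tag{4}$$

By (3), every sequence of valid filters qualifies.

## 3. Certified multilayer filters

### 3.1. The procedures

A *lottery* is a probability distribution on subsets of $[N]$. We identify a deterministic selection with a point mass. Put $\kappa_a=\min(1.93,\,1+1/a)$, with $\kappa_0=1.93$.

> **Framework 1.** Fix $a\ge0$ and $0\le\varepsilon<\min_mq_m$, and set $q_m'=(q_m-\varepsilon)/\kappa_a$.
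>
> 1. Form a family $\mathcal C$ of candidate null sets with $\mathbb P(H_0\notin\mathcal C)\le\varepsilon$.
> 2. Define
> $$K_m(H)=1\vee\sup_{t>0}\frac{|\{g\in H^m:W_g^m\ge t\}|}{1+a+|\{g\in H^m:W_g^m\le-t\}|}.$$
> 3. Call a lottery $\pi$ *certified* if $\mathbb E_{S\sim\pi}\mathrm{FDP}_m(S,H)\le q_m'K_m(H)$ for all $m$ and all $H\in\mathcal C$.
> 4. Choose any certified lottery in light of the data, and report one draw from it.

**A closed-form filter.** For any set $S$, let

$$\widehat V_m(S)=\min_{t>0}\big\{1+a+N_m^-(t)+|\{g\in S_m:W_g^m<t\}|\big\}.$$

> **Procedure 1.** Take $\varepsilon=0$ and let $\mathcal C$ contain all sets. Run MKF with the constraints $1+a+N_m^-(t_m)\le q_m'|S_m(\boldsymbol t)|$. Then add any variables, provided that the enlarged set satisfies $\widehat V_m(S)\le q_m'|S_m|$ for all $m$.

**Plausible null sets.** For the next two procedures, take any $a=a_N\to\infty$ and put

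$$\varepsilon=\frac{\min_mq_m}{N+1},\qquad d=\big\lceil\sqrt{\log(N+1)}\,\big\rceil,\qquad B=\lceil N/d\rceil,\qquad\sigma=dB^{2/3}.$$

Cut $[N]$ into $B$ consecutive *blocks* of length $d$, the last possibly shorter. Round statistics by the odd map $x\mapsto\operatorname{sgn}(x)\min(\lfloor d|x|\rfloor/d,\,d)$.

Given $H$, the *$m$-type* of a block records the following, in coordinates relative to the block:

- the traces of the $M$ partitions on the block, and which traces are whole groups;
- the intersection of $H$ with the block;
- the rounded entries of $\boldsymbol W^m[H]$ for the groups contained in the block.

The type depends on $H$ only through its intersection with the block. The number $T$ of possible types is $\exp(O(Md\log d))$, which is $N^{o(1)}$ for fixed $M$.

For a type $\tau$ and a position $i\le d$, let $\Phi_i\tau$ negate the statistic of the layer-$m$ group at position $i$, if that group is whole and lies in $H$. Otherwise let $\Phi_i\tau=\tau$. Write $n^m_\tau(H)$ for the number of blocks of $m$-type $\tau$. Let $\mathcal C$ consist of the sets $H$ with

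$$|n^m_\tau(H)-n^m_{\Phi_i\tau}(H)|\le\Delta:=\sqrt{2B\log(2MdT/\varepsilon)}\qquad\forall m,\tau,i.\tag{5}$$

To optimize over $\mathcal C$ we relax it. Let $\eta$ denote a law of $H$ that is independent across blocks, specified by one probability vector per block. Let $\overline{\mathcal C}$ be the set of $\eta$ whose expected counts satisfy (5). This is a polytope. It contains the point mass at every $H\in\mathcal C$, including $H=\varnothing$.

**Product lotteries.** Call a variable *interior* if each of its groups lies in a single block. A *product lottery* $\varphi$ selects a random set of interior variables in each block, independently across blocks. It too is specified by one probability vector per block. For independent $S\sim\varphi$ and $H\sim\eta$, put

$$\bar R_m(\varphi)=\mathbb E|S_m|,\qquad\bar V_m(\varphi,\eta)=\mathbb EV_m(S,H),\qquad\bar U(\varphi,\eta)=\mathbb EU(S,H).$$

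Every selected group lies in one block. So $\bar R_m$ is linear in the probability vectors, and $\bar V_m$ and $\bar U$ are bilinear. Finally, let $\Gamma=\{(1+1/d)^i:i=0,1,\dots\}\cap[1,N]$.

> **Procedure 2.** For each $\rho\in\Gamma^M$, choose a weight $p_\rho\ge0$ and a product lottery $\varphi^\rho$. Require $\sum_\rho p_\rho\le1$, and $\bar R_m(\varphi^\rho)\ge\rho_m$ whenever $p_\rho>0$. Maximize $\min_{\eta\in\overline{\mathcal C}}\sum_\rho p_\rho\bar U(\varphi^\rho,\eta)$ subject to
> $$\sum_\rho p_\rho\,\frac{\bar V_m(\varphi^\rho,\eta)+\sigma}{\rho_m}\le q_m'\qquad\forall m,\ \forall\eta\in\overline{\mathcal C}.\tag{6}$$
> With probability $p_\rho$, draw from $\varphi^\rho$. With the remaining probability, select nothing.

Since the FDR is an expectation, an optimal filter may mix outputs with high and low FDP. The next variant avoids this.

> **Procedure 3.** Maximize $\min_{\eta\in\overline{\mathcal C}}\bar U(\varphi,\eta)$ over product lotteries with $\bar V_m(\varphi,\eta)+\sigma\le q_m'\bar R_m(\varphi)$ for all $m$ and all $\eta\in\overline{\mathcal C}$. Draw from the maximizer. Select nothing if the program is infeasible or its value is negative.

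**Computational complexity.** In the variables $p_\rho$ and $p_\rho\varphi^\rho$, Procedure 2 is linear for each fixed $\eta$. The polytope $\overline{\mathcal C}$ has at most $B2^d$ coordinates and $B+2MdT$ constraints besides nonnegativity. Dualizing the $M+1$ optimizations over $\eta$ gives a single linear program. For fixed $M$, it has $N^{1+o(1)}$ variables and constraints. The same applies to Procedure 3. Ties are broken by any measurable rule.

### 3.2. Theoretical guarantees

**Theorem 1.** *Suppose that every layer has the sign-flip property. The partitions and the dependence between layers are arbitrary.*

*(a) Every instance of Framework 1 has $\mathrm{FDR}_m\le q_m$ for all $m$.*

*(b) Procedures 1, 2 and 3 are such instances. Procedure 3 also satisfies $\mathbb P(\mathrm{FDP}_m>q_m)\le\varepsilon+B^{-1/3}$ for each $m$.*

*(c) With $a=0$, the selection of Procedure 1 contains that of MKF$(1.93)+$. With $a>0$, it contains that of MKF$((1+1/a)^2)+$ whenever the latter has at least $(1+a)^2/q_m$ discoveries in each layer $m$.*

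**Theorem 2.** *Fix $M$, the targets and the score. Let $P$ be stationary and ergodic with finite groups.*

*(a) The output $\widehat S$ of Procedure 2 satisfies*

$$\liminf_{N\to\infty}\mathrm{Pow}_N(\widehat S)\ \ge\ \limsup_{N\to\infty}\mathrm{Pow}_N(S)\tag{7}$$

*for every asymptotically valid sequence of filters $S$. These include all valid filters, MKF$(c)+$ for every $c\ge1$, and the e-MKF with any tuning.*

*(b) The output of Procedure 3 satisfies (7) for every sequence $S$ with the following property: for some levels $q_m^\circ<q_m$, each labeling $\nu$ and each $m$,*

$$\mathbb E_\nu V_m\le q_m^\circ\,\mathbb E|S_m|+o(N).$$

*These include MKF$(c)+$ for every $c>1$.*

The proofs use four lemmas, which are stated and proved in the appendices.

**Proof of Theorem 1.** (a) On the event $H_0\in\mathcal C$, the conditional expectation of $\mathrm{FDP}_m$ given the data is at most $q_m'K_m(H_0)$. Off this event it is at most 1. Lemma 1 gives $\mathbb EK_m(H_0)\le\kappa_a$, so $\mathrm{FDR}_m\le q_m'\kappa_a+\varepsilon=q_m$.

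(b) For all $S$, $H$ and $t>0$,

$$V_m(S,H)\le K_m(H)\big(1+a+N_m^-(t)\big)+|\{g\in S_m:W_g^m<t\}|.$$

As $K_m\ge1$, we get $V_m(S,H)\le K_m(H)\widehat V_m(S)$. Every nonempty output of Procedure 1 has $\widehat V_m(S)\le q_m'|S_m|$, so it is certified.

For Procedures 2 and 3, Lemma 2 gives $\mathbb P(H_0\notin\mathcal C)\le\varepsilon$. Under a product lottery, $|S_m|$ is a sum of $B$ independent terms in $[0,d]$. Its mean absolute deviation is therefore at most $d\sqrt B\le\sigma$. Since $\mathrm{FDP}_m\le1$, for every $\rho_m>0$ we have

$$\rho_m\mathrm{FDP}_m(S,H)\le V_m(S,H)+(\rho_m-|S_m|)_+ .$$

Thus $\mathbb E_\varphi\mathrm{FDP}_m(S,H)\le(\bar V_m(\varphi,H)+\sigma)/\rho_m$ whenever $0<\rho_m\le\bar R_m(\varphi)$. With (6) and $K_m\ge1$, this certifies Procedure 2. Taking $\rho_m=\bar R_m(\varphi)$ certifies Procedure 3.

Suppose that $H_0\in\mathcal C$ and Procedure 3 makes a draw. Given the data, $V_m-q_m'|S_m|$ has mean at most $-\sigma$ and variance at most $Bd^2$. By Chebyshev's inequality, it is positive with probability at most $Bd^2/\sigma^2=B^{-1/3}$.

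(c) For $a=0$, the first stage of Procedure 1 is MKF$(1.93)+$. For $a>0$, let $\boldsymbol t$ be the threshold of MKF$((1+1/a)^2)+$, and let $z=q_m|S_m(\boldsymbol t)|\ge(1+a)^2$. Then

$$1+a+N_m^-(t_m)\le a+\frac{a^2z}{(1+a)^2}\le\frac{az}{1+a}\le\frac z{\kappa_a}.$$

So $\boldsymbol t$ is feasible in the first stage of Procedure 1. ∎

**Proof of Theorem 2.** We extract stationary limits from the competing filter and turn them into a feasible point of our program.

*Step 0: the listed filters qualify.* Under (1), $V_m\le q_m|S_m|+D_m$, where $D_m$ is the largest excess of positive over negative null statistics beyond a common threshold. By (3), $D_m$ is at most the maximum of a simple random walk with $N$ steps. Doob's inequality gives $\mathbb E_\nu D_m\le2\sqrt N$, and (4) follows. For MKF$(c)+$ the same holds with $q_m/c$ in place of $q_m$, as needed in (b).

*Step 1: sums over groups become sums over sites.* Call $j\in[N]$ *bad* if one of its groups in $\mathbb Z$ is not contained in a block. Let $b_N$ be the number of bad sites. For each $k$,

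$$b_N\le2kB+|\{j\in[N]:\text{some group of }j\text{ leaves }[j-k,j+k]\}|.$$

As $B=o(N)$ and groups are finite, the ergodic theorem gives $b_N/N\to0$ almost surely and in $L^1$.

Let $A^m$ be the layer-$m$ group of $0$ and $w^m$ its statistic. Define

$$x^m(\omega,S)=\frac{\mathbf 1\{A^m\cap S\ne\varnothing\}}{|A^m|},\qquad y^m(\omega,H)=\mathbf 1\{A^m\subset H\}.$$

Each layer has at most $b_N$ groups containing a bad site. Therefore

$$|S_m|=\sum_{j=1}^Nx^m\circ\theta^j+O(b_N),\qquad V_m=\sum_{j=1}^N(x^my^m)\circ\theta^j+O(b_N).\tag{8}$$

The score has the same representation, with summand $\sum_mx^m(u_m(w^m)-\lambda_my^m)$.

*Step 2: discarding small outputs.* Let $L$ be the right side of (7), and pass to a subsequence attaining it. Fix $\delta>0$. If $|S_m|<\gamma N$ for some $m$, then for every $k$,

$$|U(S,H_0)|\le M|S|\le Mk\gamma N+M\,|\{j\in[N]:\text{some group of }j\text{ has size}>k\}|.$$

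Choose $k$ large and then $\gamma\in(0,1)$ small. Replacing such outputs by $\varnothing$ then lowers the expected score by at most $\delta N$, for all $\nu$ and $N$. We make this replacement.

On the remaining outputs, $\mathrm{FDP}_m\le(1+\delta'/\gamma)V_m/(|S_m|+\delta'N)$ for every $\delta'>0$. So (4) gives

$$\limsup_N\mathbb E_\nu\mathrm{FDP}_m\le q_m\qquad\forall m,\nu.\tag{9}$$

*Step 3: stationary limits.* Partition $[\gamma,1]^M$ into finitely many boxes, in each of which every coordinate varies by a factor of at most $1+\delta$. Let $E_{N,\ell}$ be the event that $(|S_m|/N)_m$ lies in box $\ell$. Along a further subsequence, $\mathbb P(E_{N,\ell})\to p_\ell$ for each $\ell$. Boxes with $p_\ell=0$ contribute $o(N)$ to the expected score, and we drop them.

Let $\mu_{N,\ell}$ be the average over $j\in[N]$ of the conditional law of $\theta^j(\omega,S)$ given $E_{N,\ell}$. It does not depend on $\nu$. For bounded measurable $g$, the $L^1$ ergodic theorem and $p_\ell>0$ give

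$$\mathbb E\Big[\frac1N\sum_{j=1}^Ng(\theta^j\omega)\,\Big|\,E_{N,\ell}\Big]\to\mathbb E_Pg.$$

By Lemma 3, along a further subsequence each $\mu_{N,\ell}$ converges weakly to a law $\mu_\ell$ with $\omega$-marginal $P$. Moreover, the integral of every local function, in the sense of Appendix B, converges. The limit is stationary, being a limit of averages of shifts. Put

$$\xi^m_\ell(\omega)=\mathbb E_{\mu_\ell}[x^m\mid\omega],\qquad r_{\ell m}=\mathbb E_P\,\xi^m_\ell.$$

By (8), $r_{\ell m}=\lim\mathbb E[|S_m|/N\mid E_{N,\ell}]$. Thus $(r_{\ell m})_m$ lies in the closure of box $\ell$.

Now fix a labeling $\nu$ and let $\bar y^m=\mathbb E_\nu[y^m\mid\omega]$. Given $\omega$, the selection $S$ is independent of $H$. Since $\nu$ is stationary, we may replace $y^m$ by $\bar y^m$ when taking expectations in (8). The function $x^m\bar y^m$ is local, so

$$\mathbb E_\nu[V_m/N\mid E_{N,\ell}]\to\mathbb E_{\mu_\ell}[x^m\bar y^m]=\mathbb E_\nu[\xi^m_\ell y^m].$$

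The score converges in the same way. Define the local functions

$$f_m=\sum_\ell\frac{p_\ell\,\xi^m_\ell\,y^m}{r_{\ell m}},\qquad f_0=\sum_{\ell,m}p_\ell\,\xi^m_\ell\,\big(u_m(w^m)-\lambda_my^m\big).$$

On $E_{N,\ell}$ we have $|S_m|\le(1+\delta)r_{\ell m}N$. So (9) and Step 2 give, for every labeling $\nu$,

$$\mathbb E_\nu f_m\le(1+\delta)q_m\quad(m\in[M]),\qquad\mathbb E_\nu f_0\ge L-\delta.\tag{10}$$

*Step 4: a feasible point.* We now return to the full sequence of $N$. Let $\varphi_\ell$ be the product lottery that, in each block, draws a set from $\mu_\ell(\cdot\mid\omega)$ and keeps the interior variables of that block. This lottery depends on all of $\omega$. That is harmless, because we use it only to bound the value of the program from below.

Since $\mu_\ell$ is stationary, a group $A\subset[N]$ without bad sites is selected with probability $\sum_{j\in A}\xi^m_\ell(\theta^j\omega)$. Hence, almost surely and uniformly in $\eta$,

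$$\bar R_m(\varphi_\ell)=Nr_{\ell m}+o(N),\qquad\bar V_m(\varphi_\ell,\eta)=\sum_{j=1}^N\mathbb E_{H\sim\eta}\big[(\xi^m_\ell y^m)\circ\theta^j\big]+o(N),$$

and likewise for $\bar U$.

Round each $\bar R_m(\varphi_\ell)$ down to $\rho_{\ell m}\in\Gamma$, so that $\rho_{\ell m}/N\to r_{\ell m}\ge\gamma$. Assign $\varphi_\ell$ to the index $\rho_\ell$ with weight $p_\ell/(1+\delta)^2$. If several $\ell$ share an index, add their weights and take the weighted average of their probability vectors. By linearity, this changes neither (6) nor the objective.

Apply Lemma 4 to $f_m$, and use (10) and $\sigma=o(N)$. Almost surely, the maximum over $\overline{\mathcal C}$ of the left side of (6) has upper limit at most $q_m/(1+\delta)$. Since $q_m'\to q_m$, our point is eventually feasible.

Next apply Lemma 4 to $-f_0$. The optimal value $Z_N$ of the program satisfies $\liminf Z_N/N\ge(L-\delta)/(1+\delta)^2$ almost surely. Letting $\delta\downarrow0$ along a sequence gives $\liminf Z_N/N\ge L$ almost surely.

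*Step 5: conclusion.* When $H_0\in\mathcal C$, the score of $\widehat S$, averaged over the draw, is at least $Z_N$. We also have $0\le Z_N\le MN$ and $|U|\le MN$. By (3) and Lemma 2,

$$\mathrm{Pow}_N(\widehat S)\ge\mathbb EZ_N/N-2M\varepsilon.$$

Fatou's lemma proves (a).

For (b), discard no outputs and run Step 3 with the sure event as the only $E_{N,\ell}$. This gives $\mu$, $\xi^m$, $r_m$ and $f_0$ such that, for all $\nu$,

$$\mathbb E_\nu[\xi^my^m]\le q_m^\circ r_m,\qquad\mathbb E_\nu f_0\ge L.$$

Let $Z_N$ be the value of Procedure 3, taken to be $0$ when it makes no draw.

If some $r_m=0$, then $0\notin S$ almost surely under $\mu$. By stationarity $S=\varnothing$, so $L\le0\le Z_N$. Otherwise $q_m^\circ r_m<q_mr_m$ for all $m$. Lemma 4 then shows, as in Step 4, that the product lottery built from $\mu$ is eventually feasible and that $\liminf Z_N/N\ge L$. In both cases Step 5 applies. ∎

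### 3.3. Relations with other methods

**Sources of the ingredients.** Framework 1 is an instance of the e-closure principle of Xu et al. (2025), in the randomized form of Bai and Ramdas (2026). Maximizing over a confidence set for a nuisance parameter goes back to Berger and Boos (1994). Confidence sets for the null set appear in Genovese and Wasserman (2006).

The martingale in Lemma 1 is that of Katsevich and Sabatti, and its tail bound with a general offset is due to Katsevich and Ramdas (2020). The minimum in $\widehat V_m$ is the interpolation of Blanchard et al. (2020) and Goeman et al. (2021). Theorem 1 combines these ideas.

**Optimality.** The e-closure principle represents every valid procedure by some collection of e-values, but does not say which collection to use. Theorem 2 identifies one that suffices, to first order, for all stationary ergodic multilayer models with finite groups.

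Rosset et al. (2022) derive optimal multiple tests by linear programming when the null and alternative distributions are specified. For one layer of independent statistics with density $f$, sign symmetry bounds the null probability at $w$ by $f(-w)/f(w)$; see Xiang and Weinstein (2026). Labelings extend this restriction to dependent statistics and to layers tied together by one null set.

## 4. An example: weak evidence at the gene level

Let layer 1 consist of single variables. Let layer 2 consist of genes, which are pairs of consecutive variables with a uniformly random phase.

Genes are independently non-null with probability $\alpha\in(0,1)$. In a non-null gene, only the first variable is non-null, and its statistic is $2$. The statistic of a non-null gene is $2$ with probability $\beta\in(0,1)$, independently across genes. All remaining statistics are independent and uniform on $[-1,1]$. This model is stationary and ergodic. Take as score the number of true discoveries in layer 1.

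**Proposition 1.** *In this model, the expected fraction of non-null variables found by Procedure 2 or 3 tends to $1$. For MKF$(c)+$ with any $c\ge1$, and for the e-MKF with any tuning, its upper limit is at most $\beta/(1-q_2)$.*

*Proof.* The number of non-null variables is $(\alpha/2+o(1))N$ almost surely. The value $-2$ never occurs, so no labeling can make a variable with statistic $2$ null. The filter $\{j:W_j^1=2\}$ therefore has $V_1=V_2=0$ under every labeling, and its power is $\alpha/2$. Both parts of Theorem 2 apply to it, which proves the first claim.

Now let $S$ satisfy (1), and let $n_2$ count the genes with statistic $2$. The other gene statistics have independent fair signs. As in Step 0,

$$|S_2|\le n_2+N_2^-(t_2)+D\le n_2+q_2|S_2|+D,\qquad\mathbb ED\le2\sqrt N.$$

Hence $\mathbb E|S_2|\le\alpha\beta N/(2(1-q_2))+o(N)$. Apart from the two ends of $[N]$, a gene holds at most one non-null variable. This proves the second claim. ∎

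The gain comes from sharing evidence between layers. A null set containing many of the strong variables is implausible in layer 1, so the genes of those variables are certified in layer 2.

## 5. Conclusions

With only the layerwise sign-flip property, the FDR can be controlled at the target levels in finite samples. In stationary ergodic models with finite groups, this costs no first-order power against any valid filter or against the uncorrected MKF.

**Extensions.** Theorem 2 compares filters of the same statistics and does not address how to construct knockoffs. It gives no rate of convergence, and it is uninformative when only $o(N)$ discoveries are possible, although Theorem 1(c) still applies there. Procedures 2 and 3 are randomized and may be conservative at moderate $N$. Unlike Procedure 1 with $a=0$, they need not contain the selection of MKF$(1.93)+$. Rates, sparse regimes and numerical performance remain to be studied.

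## Appendix A. Lemmas for FDR control

**Lemma 1.** *Under the sign-flip property, $\mathbb EK_m(H_0)\le\kappa_a$.*

*Proof.* Order the nonzero null statistics by decreasing magnitude, breaking ties by index. Their signs are independent fair coins. Extend them to an infinite sequence of such coins, and let $X_k$ count the positive signs among the first $k$. Put

$$K=\sup_{k\ge0}\frac{X_k}{1+a+k-X_k}.$$

The strong law gives $K\ge1$ almost surely, so $K_m(H_0)\le K$. Katsevich and Sabatti (2019, supplement) prove that $\mathbb E\sup_kX_k/(1+k-X_k)\le1.93$. Hence $\mathbb EK\le1.93$.

Now let $a>0$ and $x>1$. Let $\zeta\in(0,\log2)$ solve $e^\zeta+e^{-\zeta x}=2$. Then $\exp\{\zeta(X_k-x(k-X_k))\}$ is a nonnegative martingale started at 1. The maximal inequality gives $\mathbb P(K>x)\le e^{-\zeta x(1+a)}$.

Put $z=e^\zeta-1\in(0,1)$, so that $e^{-\zeta x}=1-z$. Then

$$xe^{-\zeta x}=\frac{-(1-z)\log(1-z)}{\log(1+z)}\le1,$$

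because $-(1-z)\log(1-z)\le z-z^2/2\le\log(1+z)$. Thus $\mathbb P(K>x)\le x^{-1-a}$, and integration gives $\mathbb EK\le1+1/a$. ∎

**Lemma 2.** *Under the sign-flip property, the family defined by (5) satisfies $\mathbb P(H_0\notin\mathcal C)\le\varepsilon$.*

*Proof.* Fix $m,\tau,i$ with $\Phi_i\tau\ne\tau$. Let $I_0$ be the nonrandom set of blocks whose partitions and null pattern under $H_0$ agree with $\tau$. Let $I\subset I_0$ contain the blocks of type $\tau$ or $\Phi_i\tau$.

Negate the layer-$m$ statistic at position $i$ in any fixed set of blocks from $I_0$. This preserves the law of $\boldsymbol W^m[H_0]$, leaves $I$ unchanged, and exchanges the two types in the affected blocks of $I$. Given $I$, the difference in (5) is therefore a sum of at most $B$ independent fair signs.

By Hoeffding's inequality, its absolute value exceeds $\Delta$ with probability at most $2e^{-\Delta^2/(2B)}=\varepsilon/(MdT)$. A union bound finishes the proof. ∎

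## Appendix B. Lemmas for optimality

Encode a partition by the indicators that two sites share a group, and attach to each site the statistics of its groups. Then $\omega$ lies in a Polish space $\Omega$ on which $\theta$ is a homeomorphism. Subsets of $\mathbb Z$ form the compact space $\mathcal K=\{0,1\}^{\mathbb Z}$.

Call $f:\Omega\times\mathcal K\to\mathbb R$ *local* if it is bounded and measurable and

$$f(\omega,E)=f\big(\omega,\,E\cap[-k(\omega),k(\omega)]\big)$$

for some finite measurable $k(\omega)$. Functions defined through groups are set to zero on the invariant $P$-null set where some group is infinite.

The next lemma is a form of stable convergence (Jacod and Mémin, 1981).

**Lemma 3.** *For every countable family $\mathcal F$ of local functions, there is a countable family $\mathcal G$ of bounded measurable functions on $\Omega$ with the following property. Let $\mu_n$ be laws on $\Omega\times\mathcal K$ whose $\Omega$-marginals $P_n$ satisfy $P_ng\to Pg$ for all $g\in\mathcal G$. Then $(\mu_n)$ is tight. If a subsequence converges weakly to $\mu$, then $\mu$ has $\Omega$-marginal $P$, and $\mu_nf\to\mu f$ along that subsequence for all $f\in\mathcal F$.*

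*Proof.* Include in $\mathcal G$ a countable convergence-determining family of bounded continuous functions. Then $P_n\to P$ weakly. Since $\mathcal K$ is compact, this gives tightness and identifies the marginal.

Fix $f\in\mathcal F$ and an integer $k$. For each $e\subset[-k,k]$, approximate $f(\cdot,e)$ in $L^1(P)$ by a continuous function $f'_e$ bounded by $\|f\|_\infty$. The function $f'(\omega,E)=f'_{E\cap[-k,k]}(\omega)$ is continuous, and

$$|f-f'|\le g:=2\|f\|_\infty\mathbf 1\{k(\omega)>k\}+\sum_e|f(\cdot,e)-f'_e|.$$

For each integer $i\ge1$, choose $k$ and the approximations so that $Pg\le1/i$, and add this $g$ to $\mathcal G$. Then

$$|\mu_nf-\mu f|\le|\mu_nf'-\mu f'|+P_ng+Pg.$$

The upper limit of the right side is at most $2/i$, and $i$ is arbitrary. ∎

The last lemma says that plausible null sets become labelings in the limit.

**Lemma 4.** *For every local $f$, almost surely,*

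$$\limsup_{N\to\infty}\ \max_{\eta\in\overline{\mathcal C}}\ \frac1N\sum_{j=1}^N\mathbb E_{H\sim\eta}f\big(\theta^j(\omega,H)\big)\ \le\ \sup_\nu\mathbb E_\nu f,$$

*where the supremum is over labelings.*

*Proof.* For each $m$ and $k$, consider test functions $F$ of the triple (2) on the window $[-k,k]$. Each is a product of two factors:

- the indicator of a pattern of the partitions and of $H$ on the window;
- a function of the $2k+1$ entries of $\boldsymbol W^m[H]$ attached to the window, taken from a countable dense subset of $C_c(\mathbb R^{2k+1})$.

These countably many functions determine the law of (2). Each $F$ and each $F\circ\Phi^m$ is local.

Apply Lemma 3 to the family consisting of $f$ and all the differences $F-F\circ\Phi^m$. Fix $\omega$ such that the ergodic averages of all $g\in\mathcal G$ converge to $Pg$ and $b_N=o(N)$. Almost every $\omega$ qualifies.

Let $\eta_N$ attain the maximum in the statement. Let $\mu_N$ be the average over $j\in[N]$ of the law of $\theta^j(\omega,H)$, with $H\sim\eta_N$. By Lemma 3, some subsequence attaining the upper limit converges to a stationary law $\mu$ with marginal $P$, and that upper limit equals $\mu f$. It remains to show that $\mu$ is a labeling.

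Fix $F$. Apart from at most $2kB+(2k+1)b_N=o(N)$ sites $j$, the window around $j$ and all the groups meeting it lie in one block. At such a site, the value of $F$ on the rounded statistics depends only on the $m$-type $\tau$ of the block and the position $i$ of $j$ in it. Call this value $F_i(\tau)$, and set $F_i(\tau)=0$ when $\tau$ does not determine it. The corresponding value of $F\circ\Phi^m$ is $F_i(\Phi_i\tau)$.

Rounding changes $F$ by $o(1)$ uniformly, because its second factor is continuous with compact support. Write $\bar n_\tau=\mathbb E_{\eta_N}n^m_\tau(H)$. Since $\Phi_i$ is an involution,

$$\begin{aligned}\mu_N(F-F\circ\Phi^m)&=\frac1N\sum_{i,\tau}\bar n_\tau\big(F_i(\tau)-F_i(\Phi_i\tau)\big)+o(1)\\&=\frac1N\sum_{i,\tau}F_i(\tau)\big(\bar n_\tau-\bar n_{\Phi_i\tau}\big)+o(1).\end{aligned}$$

As $\eta_N\in\overline{\mathcal C}$, the normalized sum has absolute value at most $\|F\|_\infty\,dT\Delta/N=N^{-1/2+o(1)}$. Hence $\mu F=\mu(F\circ\Phi^m)$ for every test function $F$ and every $m$. So $\mu$ is a labeling. ∎
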